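\documentclass[12pt,a4paper,leqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\wfr}{WFR}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathscr{M}}

\begin{document}

\title{Exponential Convergence of the Wasserstein--Fisher--Rao JKO Scheme via a Scalar Minimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Duan, Hertrich and Steidl: each JKO step in the Wasserstein--Fisher--Rao metric reduces the Kullback--Leibler divergence by a factor which does not depend on the target. Once the transport is frozen, the square root of the new density minimizes an explicit function of one real variable at almost every point. The theorem, with its original constant, follows by differentiating this function. A separate convexity argument then yields the optimal contraction factor.
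\end{abstract}

\noindent{\small\textbf{Keywords:} Wasserstein--Fisher--Rao distance, JKO scheme, semi-couplings, Kullback--Leibler divergence, exponential convergence}

\section{Introduction}

Let $\pi$ be a finite measure on $\R^d$ from which we want to sample, for instance one with density $e^{-V}$. Many sampling methods approach $\pi$ by descending the Kullback--Leibler (KL) divergence $\kl(\cdot\|\pi)$ in some metric on measures. The implicit form of this descent is the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO}. In the Wasserstein metric, its speed depends on the target and can be poor if the target has distant modes.

The Wasserstein--Fisher--Rao (WFR) metric \cite{CPSV1,KMV,LMS} also allows mass to appear and disappear. In continuous time, such birth--death mechanisms lead to rates which are insensitive to potential barriers, provided that the initial density ratio is bounded from below \cite{LLN,LSW}; see \cite{MZ} for flows of positive measures. For the WFR JKO scheme with step size $h$ and metric parameter $\alpha$, Duan, Hertrich and Steidl \cite[Theorem 3.5]{DHS} proved, without any such condition, that
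\begin{equation}\label{eq:intro}
\kl(\rho_{k+1}\|\pi)\le\frac{1}{1+c}\kl(\rho_k\|\pi),
\qquad c\coloneqq\frac{\beta}{e^\beta-1-\beta},\quad \beta\coloneqq\frac{2}{\alpha h}.
\end{equation}
Their proof, the only one known to us, rests on two independent perturbation arguments. The first bounds the Fisher--Rao dissipation of $\rho_{k+1}$. It uses the dynamic formulation of the metric, the triangle inequality and a limit along the geometric interpolation towards $\pi$. The second bounds $\rho_{k+1}/\pi$ from below and uses a static formulation of the metric. Density bounds for WFR JKO steps also appear in work of Laschos and Mielke \cite{LM}, see \cite{Laschos} for a corrected proof.

In this note, we replace both arguments by one reduction. In the splitting schemes of Gallou\"et, Laborde and Monsaingeon \cite{GM,GLM}, the pure Fisher--Rao step is a pointwise problem for the square root of the density. We observe that the unsplit WFR step solves a pointwise problem of the same form, with an unknown function $z\ge0$ in place of the square root of the previous density. The scalar inequality behind \eqref{eq:intro} holds for every $z\geq 0$, so this function never has to be determined.

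\subsection*{Contributions}
\begin{enumerate}
\item We prove \eqref{eq:intro} for arbitrary finite measures $\pi$ and $\rho_0$. The only input about the WFR metric is its standard description by semi-couplings. The proof needs no curves of measures, no triangle inequality and no differentiation under an integral.
\item As a complement, we show that the best possible factor in \eqref{eq:intro} is $1-(1+\beta)e^{-\beta}$.
\end{enumerate}

\subsection*{Outline of the paper}
Section~\ref{sec:prelim} fixes the notation and recalls the WFR metric. Section~\ref{sec:jko} contains the whole proof of \eqref{eq:intro}, see Theorem~\ref{thm:main}. The optimal factor is derived afterwards in Section~\ref{sec:sharp}. The appendix recalls why the semi-coupling formula agrees with the static formula used in \cite{DHS}.

\section{Preliminaries}\label{sec:prelim}

We write $\M(X)$ for the finite nonnegative Borel measures on $X$ and $|\mu|$ for the total mass of $\mu$. The marginals of $\gamma\in\M(\R^d\times\R^d)$ are $\gamma_1$ and $\gamma_2$. The nonnegative functions in $L^2(\pi)$ form the set $L^2_+(\pi)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ always refer to $L^2(\pi)$. With $\varphi(u)\coloneqq u\log u-u+1\ge0$ and $\varphi(0)=1$, the \emph{KL divergence} is
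\[
\kl(\rho\|\pi)\coloneqq\int\varphi\Bigl(\frac{\mathrm d\rho}{\mathrm d\pi}\Bigr)\dd\pi
\]
for $\rho\ll\pi$, and $+\infty$ for all other $\rho$.

\subsection{Wasserstein--Fisher--Rao Metric}
For $\alpha>0$ and $\rho,\mu\in\M(\R^d)$, the squared \emph{WFR distance} $\wfr_\alpha^2(\rho,\mu)$ is the infimum of $\int_0^1\int(|v_t|^2+\frac1\alpha g_t^2)\dd\mu_t\dd t$ over the solutions of $\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=g_t\mu_t$ which join $\rho$ to $\mu$. We use the normalization
\[
D(\rho,\mu)\coloneqq\frac\alpha4\wfr_\alpha^2(\rho,\mu).
\]

\subsection{Semi-Couplings}
A \emph{semi-coupling} of $\rho$ and $\mu$ is a pair $\gamma,\eta\in\M(\R^d\times\R^d)$ with $\gamma_1=\rho$ and $\eta_2=\mu$. If $\gamma=a^2\lambda$ and $\eta=b^2\lambda$ with $a,b\ge0$, then the \emph{geometric mean} $\sqrt{\gamma\eta}\coloneqq ab\,\lambda$ does not depend on the dominating measure $\lambda$. It is unchanged if we add to $\eta$ a measure which is singular to $\gamma$. Let
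\[
\kappa(x,y)\coloneqq\cos\Bigl(\min\Bigl\{\tfrac{\sqrt\alpha}{2}|x-y|,\ \arccos 0\Bigr\}\Bigr)\in[0,1].
\]
The WFR metric has the following well-known static form.

\begin{proposition}\label{prop:sc}
For all $\rho,\mu\in\M(\R^d)$, we have
\begin{equation}\label{eq:sc}
D(\rho,\mu)=\min_{\gamma_1=\rho,\ \eta_2=\mu}\Bigl\{|\rho|+|\mu|-2\int\kappa\dd\sqrt{\gamma\eta}\Bigr\}.
\end{equation}
\end{proposition}

This formula is due to Chizat, Peyr\'e, Schmitzer and Vialard \cite[Theorem 5.6]{CPSV2}, who work on compact domains. Up to a change of variables, it is the homogeneous formulation of Liero, Mielke and Savar\'e \cite{LMS}, which covers $\R^d$. It is sometimes taken as the definition of the metric, see \cite[Section 2]{Sartor}. A derivation on $\R^d$ is included in Appendix~\ref{app}.

\section{Convergence of the WFR JKO Scheme}\label{sec:jko}

Fix $\pi,\rho_0\in\M(\R^d)$ and $\alpha,h>0$, and let $\beta$ and $c$ be as in \eqref{eq:intro}. Since $\frac1{2h}\wfr^2_\alpha=\beta D$, the WFR JKO scheme reads
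\begin{equation}\label{eq:jko}
\rho_{k+1}\in\argmin_{\rho\in\M(\R^d)}J(\rho),\qquad J(\rho)\coloneqq\beta D(\rho,\rho_k)+\kl(\rho\|\pi).
\end{equation}

\subsection{Reduction to a Scalar Problem}

The first lemma says that $D(\cdot,\mu)$, as a function of the square root of the density, is touched from above at every point by a squared $L^2$ distance plus a nonnegative constant. The idea is to change the amount of mass at each point while keeping the rule by which it is transported.

\begin{lemma}\label{lem:reduction}
Let $\mu\in\M(\R^d)$ and $r\in L^2_+(\pi)$. Then there are $z\in L^2_+(\pi)$ and $C\ge0$ such that
\[
D(s^2\pi,\mu)\le\|s-z\|^2+C\qquad\text{for all }s\in L^2_+(\pi),
\]
with equality for $s=r$.
\end{lemma}

\begin{proof}
Let $(\gamma,\eta)$ be an optimal semi-coupling of $r^2\pi$ and $\mu$. Disintegrate $\gamma$ with a Markov kernel $K$ on $\R^d$, and take the Lebesgue decomposition of $\eta$:
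\[
\gamma=r(x)^2\lambda,\qquad \eta=b^2\lambda+\eta^\perp,\qquad\text{where}\quad\lambda\coloneqq\pi(\mathrm dx)K(x,\mathrm dy),
\]
$b\ge0$, and $\eta^\perp$ is singular to $\lambda$. Set
\[
z(x)\coloneqq\int\kappa(x,y)\,b(x,y)\,K(x,\mathrm dy)\ge0,\qquad C\coloneqq|\mu|-\|z\|^2.
\]
Jensen's inequality gives $\|z\|^2\le\int b^2\dd\lambda\le|\mu|$, so that $z\in L^2_+(\pi)$ and $C\ge0$. For $s\in L^2_+(\pi)$, the pair $(s(x)^2\lambda,\eta)$ is a semi-coupling of $s^2\pi$ and $\mu$ with geometric mean $s(x)\,b\,\lambda$. Hence \eqref{eq:sc} yields
\[
D(s^2\pi,\mu)\le\|s\|^2+|\mu|-2\langle s,z\rangle=\|s-z\|^2+C.
\]
For $s=r$, the pair is the optimal one and equality holds.
\end{proof}

This leads us to the function of two real variables
\[
F(r,z)\coloneqq\beta(r-z)^2+\varphi(r^2),\qquad r,z\ge0.
\]
The second lemma compares its two summands at the minimum in $r$.

\begin{lemma}\label{lem:scalar}
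For every $z\ge0$, the function $F(\cdot,z)$ has a unique minimizer $R(z)$ on $[0,\infty)$. The map $R$ is continuous with $0<R(z)\le\max\{1,z\}$, and $r=R(z)$ fulfills
\begin{equation}\label{eq:scalar}
c\,\varphi(r^2)\le\beta(r-z)^2.
\end{equation}
\end{lemma}

\begin{proof}
For $r>0$, we have
\[
\partial_rF(r,z)=2\beta\,(G(r)-z),\qquad G(r)\coloneqq r\Bigl(1+\frac{\log r^2}{\beta}\Bigr).
\]
The function $G$ is negative on $(0,e^{-\beta/2})$ and increases strictly from $0$ to $\infty$ on $[e^{-\beta/2},\infty)$. Thus the minimizer is unique, and $R$ is the continuous inverse of this increasing branch. Since $G(r)\ge r$ for $r\ge1$, we get $R(z)\le\max\{1,z\}$.

Now let $r=R(z)$ and $t\coloneqq-\log r^2$. Then $t\le\beta$, and $G(r)=z$ means $rt=\beta(r-z)$. The quotient $(e^t-1-t)/t^2=\int_0^1(1-\theta)e^{\theta t}\dd\theta$ increases with $t\in\R$ and equals $1/(c\beta)$ at $t=\beta$. Therefore
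\[
c\,\varphi(r^2)=c\,r^2(e^t-1-t)\le\frac{r^2t^2}{\beta}=\beta(r-z)^2.\qedhere
\]
\end{proof}

\subsection{Exponential Convergence}

It remains to integrate \eqref{eq:scalar}.

\begin{theorem}\label{thm:main}
Let $\pi,\rho_0\in\M(\R^d)$ and let $(\rho_k)_k$ satisfy \eqref{eq:jko}. With $\beta=\frac2{\alpha h}$ and $c=\frac{\beta}{e^\beta-1-\beta}$, we have for all $k\ge0$ that
\[
\kl(\rho_{k+1}\|\pi)\le\frac1{1+c}\kl(\rho_k\|\pi),
\]
and consequently $\kl(\rho_{k+1}\|\pi)\le(1+c)^{-(k+1)}\kl(\rho_0\|\pi)$.
\end{theorem}

\begin{proof}
Since $J(\rho_{k+1})\le J(\pi)<\infty$, we can write $\rho_{k+1}=r^2\pi$ with $r\in L^2_+(\pi)$. Take $z$ and $C$ from Lemma~\ref{lem:reduction} with $\mu=\rho_k$. The function $s\coloneqq R\circ z\le\max\{1,z\}$ belongs to $L^2_+(\pi)$, so that
\[
\int F(r,z)\dd\pi+\beta C=J(r^2\pi)\le J(s^2\pi)\le\int F(s,z)\dd\pi+\beta C.
\]
The left-hand side is finite, and $F(r,z)>F(s,z)$ wherever $r\ne s$. Hence $r=R\circ z$ holds $\pi$-a.e. Integrating \eqref{eq:scalar} and using $C\ge0$, we obtain
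\begin{equation}\label{eq:key}
c\kl(\rho_{k+1}\|\pi)\le\beta\|r-z\|^2\le\beta D(\rho_{k+1},\rho_k).
\end{equation}
Thus $(1+c)\kl(\rho_{k+1}\|\pi)\le J(\rho_{k+1})\le J(\rho_k)=\kl(\rho_k\|\pi)$.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem 3.5]{DHS}, where $\pi$ has a strictly positive Lebesgue density.

\begin{remark}[Relation to Earlier Arguments]
The two lemmas on which the proof in \cite{DHS} rests were not used. Both can be read off from the single equation $r=R\circ z$, that is,
\[
\log\frac{\mathrm d\rho_{k+1}}{\mathrm d\pi}=\beta\Bigl(\frac zr-1\Bigr).
\]
As $z\ge0$, the right-hand side is at least $-\beta$, which is \cite[Lemma 3.4]{DHS}. Its square has $\rho_{k+1}$-integral $\beta^2\|r-z\|^2\le\beta^2D(\rho_{k+1},\rho_k)$, which is \cite[Lemma 3.3]{DHS}.

From \cite{DHS} we keep the use of the monotone quotient $(e^t-1-t)/t^2$ and the final comparison with $J(\rho_k)$. Freezing an optimal plan to get an upper bound for the distance is a standard device. It is applied to entropy-transport plans in the proof of \cite[Lemma 3.4]{DHS} and to cone plans in the superdifferentiability estimates of Flei\ss ner \cite{Fleissner}. Averages of semi-couplings like our function $z$ occur in the barycentric logarithms studied in \cite{Sartor}.
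\end{remark}

\section{Optimal Contraction Factor}\label{sec:sharp}

The comparison $J(\rho_{k+1})\le J(\rho_k)$ ignores that $J$ is strictly convex. Replacing it by the three-point inequality for Bregman proximal steps, cf.\ \cite{CT}, gives the best constant. We prove the case of this inequality that we need.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, we have
\[
\kl(\rho_{k+1}\|\pi)\le q\,\kl(\rho_k\|\pi),\qquad q\coloneqq1-(1+\beta)e^{-\beta}=\frac{1-e^{-\beta}}{1+c}.
\]
For every $\pi\ne0$, the number $q$ is the smallest factor which is valid for all $\rho_0$.
\end{theorem}

\begin{proof}
We may assume that $\kl(\rho_k\|\pi)<\infty$. Write $\rho_k=m\pi$ and $\rho_{k+1}=u\pi$, where $u=(R\circ z)^2>0$ by the previous proof, and set $D_k\coloneqq D(\rho_{k+1},\rho_k)$. We use two consequences of the entropy-transport formula \eqref{eq:let}. First, $D(\cdot,\rho_k)$ is convex, because KL is jointly convex. Second, the plan $\tau=(\mathrm{id},\mathrm{id})_\#\rho_k$ shows that $D_k\le\kl(\rho_k\|\rho_{k+1})$.

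For $\varepsilon\in(0,1]$, let $\nu_\varepsilon\coloneqq(1-\varepsilon)\rho_{k+1}+\varepsilon\rho_k$. By convexity, $D(\nu_\varepsilon,\rho_k)\le(1-\varepsilon)D_k$. Hence $J(\rho_{k+1})\le J(\nu_\varepsilon)$ implies
\[
\beta D_k\le\int\frac{\varphi(u+\varepsilon(m-u))-\varphi(u)}{\varepsilon}\dd\pi.
\]
The integrand is integrable for $\varepsilon=1$. As $\varepsilon\downarrow0$, it decreases to
\[
(m-u)\log u=\varphi(m)-\varphi(u)-u\,\varphi(m/u).
\]
Monotone convergence gives $\beta D_k\le\kl(\rho_k\|\pi)-\kl(\rho_{k+1}\|\pi)-\kl(\rho_k\|\rho_{k+1})$. Together with \eqref{eq:key}, this yields
\begin{align*}
\kl(\rho_k\|\pi)&\ge\kl(\rho_{k+1}\|\pi)+(1+\beta)D_k\\
&\ge\Bigl(1+\frac{1+\beta}{e^\beta-1-\beta}\Bigr)\kl(\rho_{k+1}\|\pi)=\frac1q\kl(\rho_{k+1}\|\pi).
\end{align*}

For optimality, let $\rho_0=\delta^2\pi$ with $0\le\delta<1$. If $|\rho|=a^2|\pi|$ with $a\ge0$, then $D(\rho,\rho_0)\ge(a-\delta)^2|\pi|$ by \eqref{eq:sc} and the Cauchy--Schwarz inequality, and $\kl(\rho\|\pi)\ge\varphi(a^2)|\pi|$ by Jensen's inequality. Both are equalities for $\rho=a^2\pi$, the first by the semi-coupling on the diagonal. Thus $\rho_1=R(\delta)^2\pi$ solves \eqref{eq:jko}, and
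\[
\frac{\kl(\rho_1\|\pi)}{\kl(\rho_0\|\pi)}=\frac{\varphi(R(\delta)^2)}{\varphi(\delta^2)}.
\]
This ratio is continuous in $\delta$ and equals $\varphi(e^{-\beta})=q$ at $\delta=0$.
\end{proof}

For large steps, that is, $\beta\to0$, we have $q\sim\beta^2/2$, whereas $1/(1+c)\sim\beta/2$.

\begin{thebibliography}{99}

\bibitem{CT}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM J. Optim.} 3 (1993), 538--543.

\bibitem{CPSV1}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard.
An interpolating distance between optimal transport and Fisher--Rao metrics.
\emph{Found. Comput. Math.} 18 (2018), 1--44.

\bibitem{CPSV2}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard.
Unbalanced optimal transport: dynamic and Kantorovich formulations.
\emph{J. Funct. Anal.} 274 (2018), 3090--3123. arXiv:1508.05216.

\bibitem{DHS}
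C.~Duan, J.~Hertrich and G.~Steidl.
Neural sampling with reweighted normalizing flows via the Wasserstein--Fisher--Rao JKO scheme.
arXiv:2610.10278, 2026.

\bibitem{Fleissner}
F.~C.~Flei\ss ner.
A minimizing movement approach to a class of scalar reaction-diffusion equations.
\emph{ESAIM Control Optim. Calc. Var.} 27 (2021). arXiv:2002.04496.

\bibitem{GLM}
T.~Gallou\"et, M.~Laborde and L.~Monsaingeon.
An unbalanced optimal transport splitting scheme for general advection-reaction-diffusion problems.
\emph{ESAIM Control Optim. Calc. Var.} 25 (2019). arXiv:1704.04541.

\bibitem{GM}
T.~Gallou\"et and L.~Monsaingeon.
A JKO splitting scheme for Kantorovich--Fisher--Rao gradient flows.
\emph{SIAM J. Math. Anal.} 49 (2017), 1100--1130.

\bibitem{JKO}
R.~Jordan, D.~Kinderlehrer and F.~Otto.
The variational formulation of the Fokker--Planck equation.
\emph{SIAM J. Math. Anal.} 29 (1998), 1--17.

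\bibitem{KMV}
S.~Kondratyev, L.~Monsaingeon and D.~Vorotnikov.
A new optimal transport distance on the space of finite Radon measures.
\emph{Adv. Differential Equations} 21 (2016), 1117--1164.

\bibitem{Laschos}
V.~Laschos.
Convex energies and EVI flows in Hellinger--Kantorovich geometry.
arXiv:2611.40057, 2026.

\bibitem{LM}
V.~Laschos and A.~Mielke.
Evolutionary variational inequalities on the Hellinger--Kantorovich and spherical Hellinger--Kantorovich spaces.
\emph{Comm. Partial Differential Equations} 51 (2026). arXiv:2207.09815.

\bibitem{LMS}
M.~Liero, A.~Mielke and G.~Savar\'e.
Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures.
\emph{Invent. Math.} 211 (2018), 969--1117.

\bibitem{LLN}
Y.~Lu, J.~Lu and J.~Nolen.
Accelerating Langevin sampling with birth-death.
arXiv:1905.09863, 2019.

\bibitem{LSW}
Y.~Lu, D.~Slep\v{c}ev and L.~Wang.
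Birth-death dynamics for sampling: global convergence, approximations and their asymptotics.
\emph{Nonlinearity} 36 (2023). arXiv:2211.00450.

\bibitem{MZ}
A.~Mielke and J.-J.~Zhu.
Hellinger--Kantorovich gradient flows: global exponential decay of entropy functionals.
arXiv:2501.17049, 2025.

\bibitem{Sartor}
E.~Sartor.
A regular first-order calculus for the Wasserstein--Fisher--Rao geometry.
arXiv:2611.09691, 2026.

\end{thebibliography}

\appendix

\section{Auxiliary Proofs}\label{app}

The static formula quoted in \cite{DHS} is the logarithmic entropy-transport problem
\begin{equation}\label{eq:let}
D(\rho,\mu)=\min_{\tau\in\M(\R^d\times\R^d)}\Bigl\{\kl(\tau_1\|\rho)+\kl(\tau_2\|\mu)+\int\ell\dd\tau\Bigr\},\qquad\ell\coloneqq-2\log\kappa\in[0,\infty].
\end{equation}
It holds for all $\rho,\mu\in\M(\R^d)$, see \cite[Theorem 7.20 and Section 8.5]{LMS} for $\alpha=4$; the dilation $x\mapsto\frac{\sqrt\alpha}2x$ gives the general case. The passage from \eqref{eq:let} to \eqref{eq:sc} is known, cf.\ \cite[Section 5]{LMS}. We recall it to show that our proof requires no deeper fact about the metric than the original one.

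\begin{proof}[Proof of Proposition~\ref{prop:sc}]
Let $(\gamma,\eta)$ be a semi-coupling of $\rho$ and $\mu$, and let $\omega\coloneqq\kappa\sqrt{\gamma\eta}$. For every $\tau\in\M(\R^d\times\R^d)$, we have
\begin{equation}\label{eq:identity}
\kl(\tau\|\gamma)+\kl(\tau\|\eta)+\int\ell\dd\tau=2\kl(\tau\|\omega)+|\rho|+|\mu|-2|\omega|.
\end{equation}
Indeed, let $p,a^2,b^2$ be the densities of $\tau,\gamma,\eta$ with respect to a common dominating measure. Then both sides are the integral of $2p\log\frac{p}{\kappa ab}-2p+a^2+b^2\in[0,\infty]$, where the first summand is $0$ for $p=0$.

Choose $\tau=\omega$ in \eqref{eq:identity}. Since passing to marginals does not increase KL, formula \eqref{eq:let} gives $D(\rho,\mu)\le|\rho|+|\mu|-2|\omega|$.

Conversely, let $\tau$ be optimal in \eqref{eq:let} and disintegrate it as $\tau_1(\mathrm dx)K(x,\mathrm dy)$ and as $\tau_2(\mathrm dy)K'(y,\mathrm dx)$. The measures $\gamma\coloneqq\rho(\mathrm dx)K(x,\mathrm dy)$ and $\eta\coloneqq\mu(\mathrm dy)K'(y,\mathrm dx)$ form a semi-coupling with $\kl(\tau\|\gamma)=\kl(\tau_1\|\rho)$ and $\kl(\tau\|\eta)=\kl(\tau_2\|\mu)$. So the left-hand side of \eqref{eq:identity} equals $D(\rho,\mu)$, whence $D(\rho,\mu)\ge|\rho|+|\mu|-2|\omega|$. This semi-coupling therefore attains the minimum in \eqref{eq:sc}.
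\end{proof}

\end{document}
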